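# Shared Conditioning Sets for Bayesian Network Structure Learning: A Min–Max Theorem and the Cost of Learning a Random DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based structure learners save work when many conditional-independence tests share a conditioning set. We ask how many distinct sets are needed when one set $Z$ pays for testing every pair $a,b$ given $Z\setminus\{a,b\}$. For every DAG, the least number of sets that separate all non-adjacent pairs equals the length of the longest *cascade*, an explicit chain of missing edges. The same number is necessary and sufficient to define the Gaussian model of the DAG. We then study learning from exact tests under faithfulness, for a random DAG with $n$ nodes and known edge probability $1/n\le p\le n^{-\delta}$. With high probability, $(2+\varepsilon)np^2/\ln(1/p)+O(\log^3 n)$ sets recover the equivalence class in polynomial time. Every learner needs $(1-\varepsilon)np^2/\ln(1/p)$ sets when this quantity diverges. Thus polylogarithmically many sets suffice up to average degree $\sqrt n$. At that degree, any learner that observes a separating set for each missing edge needs $\Omega(\sqrt n/\log n)$.

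## 1 Introduction

A Bayesian network describes the dependencies among random variables by a directed acyclic graph (DAG). Constraint-based methods, such as the PC algorithm (Spirtes et al., 2000), recover its equivalence class from conditional-independence (CI) tests. Their cost is usually measured by the number of tests. Franquesa Monés et al. (2026), building on Shiragur et al. (2024), bound this number by $n^{O(s)}$, where $s$ is the size of the largest undirected clique of the equivalence class.

Much of the work in a test, such as a matrix inversion, depends only on the conditioning set. Parallel implementations exploit this (Zarebavani et al., 2020). Shield-Induced Partitioning (SIP; Anonymous, 2027) builds a learner around it: one conditioning set removes all edges between two blocks, and tests sharing a set are evaluated together. Its authors attribute their speedups mainly to the organization and reuse of tests, and leave the separate contributions to future work. This suggests a basic question. How few conditioning sets can do the whole job?

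Earlier work answers neighboring questions. Acid & de Campos (1996) and van der Zander et al. (2019) find small separators for given variables. Pearl & Meshkat (1999) reduce the size of the sets used to check a given DAG. Lee et al. (2025) study what a prescribed collection of sets reveals. Closest to our question, Geiger et al. (1993) learn *simple* networks, in which parents of a common child are marginally independent, by conditioning on nothing and on everything. We know of no earlier formula for the number of sets that a general DAG needs, or of a sublinear bound for learning random DAGs of polynomial degree.

We prove two main results. The first is an exact min–max theorem for a known DAG (Theorems 3.1 and 3.2). The second concerns learning from exact tests in the random DAG model commonly used in simulations (Kalisch & Bühlmann, 2007), with known edge probability $1/n\le p\le n^{-\delta}$. It gives a polylogarithmic bound for $p\le n^{-1/2}$, and determines the optimum within a factor $2+\varepsilon$ once $np^2/\log n\to\infty$ (Theorem 4.1). Together, the results show that a graph can be learned with polynomially fewer conditioning sets than are needed to separate its non-adjacent pairs, as PC and SIP do.

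## 2 Background

Let $G$ be a DAG on a set $V$ of $n$ nodes. We write $\mathrm{Pa}(v)$ for the parents of $v$, and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ for its family. The ancestors $\mathrm{An}(X)$ and descendants $\mathrm{De}(X)$ include $X$ itself. A set $S$ is *ancestral* if $\mathrm{An}(S)=S$. The *moral graph* joins two nodes when they lie in a common family.

**Definition 2.1 (d-separation).** A path is *active* given $Z$ if all its colliders lie in $\mathrm{An}(Z)$ and none of its other interior nodes lies in $Z$. Two nodes outside $Z$ are *d-separated* by $Z$ if no active path joins them.

We use three standard facts (Lauritzen et al., 1990; Verma & Pearl, 1990; Spirtes et al., 2000).

- **(F1)** $Z$ d-separates $a$ and $b$ if and only if it separates them in the moral graph of $G[\mathrm{An}(Z\cup\{a,b\})]$.
- **(F2)** If $Z\supseteq\mathrm{Pa}(b)$, $a\notin Z$, and $Z\cup\{a\}$ contains no descendant of $b$, then $Z$ d-separates $a$ and $b$.
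- **(F3)** The skeleton and the unshielded colliders determine the equivalence class, represented by its completed partially directed graph (CPDAG). Given any set that d-separates the ends of an unshielded triple, the middle node is a collider exactly when it lies outside that set.

**Definition 2.2 (Batch).** A set $Z\subseteq V$ *separates* the pair $\{a,b\}$ if $Z\setminus\{a,b\}$ d-separates $a$ and $b$. The *batch at $Z$* is the list of all pairs that $Z$ separates.

If the distribution is Markov and faithful to $G$, exact CI tests return this list. For a Gaussian distribution, it is the zero pattern of one matrix, the covariance matrix swept on $Z$ (Goodnight, 1979). The blocks of that matrix are, up to sign, the precision matrix of $X_Z$, the regression coefficients of the other variables on $X_Z$, and their residual covariance.

A *learner* chooses sets adaptively and receives their batches. A batch includes the pairs that meet $Z$. Our upper bounds use these pairs, and our lower bounds remain valid if they are withheld.

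## 3 Sharing conditioning sets

Consider two diamonds in series,
$$1\to\{2,3\}\to4\to\{5,6\}\to7 .$$
A set that separates $\{5,6\}$ must contain node 4, and a set that separates $\{2,3\}$ must avoid it. So two sets are needed. The sets $\{1,2,3\}$ and $\{1,\dots,6\}$ together separate all thirteen non-adjacent pairs. By contrast, any number of disjoint diamonds needs only one set. We show that conflicts in series are the only obstruction to sharing.

### 3.1 A cascade

SIP distinguishes nodes that are conditioned on from residual nodes whose inclusion would destroy a separation. We make the corresponding distinction for each missing edge.

**Definition 3.1 (Link, cascade).** Let $e=\{a,b\}$ be a non-adjacent pair. A *link* of $e$ is a node outside $e$ that is either a common ancestor of $a$ and $b$, or a child of one and an ancestor of the other. Let $L(e)$ be the set of ancestors of the links of $e$. Write $e\prec f$ if some common child of $e$ lies in $L(f)$. A *cascade* of length $k$ is a sequence $e_1\prec\dots\prec e_k$ of non-adjacent pairs.

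**Lemma 3.1.** *Let $S$ be ancestral.*

1. *A pair inside $S$ is separated by $S$ exactly when it is non-adjacent in the moral graph of $G[S]$.*
2. *If $b\notin S$, then $S$ fails to separate $\{a,b\}$ exactly when $a$ and $b$ are joined by a collider-free path with no interior node in $S$.*

*Proof.* Part 1 is (F1). For part 2, such a path is active. Conversely, follow an active path from $b$. If it meets $S$, its first node in $S$ is a parent of the preceding node, because $S$ is ancestral. That node is not a collider, so it must be the endpoint $a$. Hence all interior nodes lie outside $S$, and none of them can be a collider. □

**Lemma 3.2.** *Let $e$ be a non-adjacent pair. If $Z$ separates $e$, then $\mathrm{An}(Z)$ contains $L(e)$ and no common child of $e$. Conversely, every ancestral set that contains $L(e)$ and no common child of $e$ separates $e$.*

*Proof.* Suppose $Z$ separates $e=\{a,b\}$. A common child in $\mathrm{An}(Z)$ would lie in $\mathrm{An}(Z\setminus e)$ and give an active path.

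Let $x$ be a link. Some collider-free path between $a$ and $b$ has all its interior nodes in $\mathrm{De}(x)$. If $x$ is a common ancestor, take directed paths from $x$ to $a$ and to $b$, and cut them at their last common node. Otherwise take a directed path whose second node is $x$. The set $Z$ contains an interior node of this path, so $x\in\mathrm{An}(Z)$.

For the converse, let $S$ be such an ancestral set. If $e\subseteq S$, apply Lemma 3.1(1). Otherwise, note that every collider-free path between $a$ and $b$ has a link in its interior. This is its second node if the path is directed, and its top node if not. Lemma 3.1(2) then applies. □

Let $\sigma(G)$ be the least number of sets that together separate all non-adjacent pairs of $G$. Let $\mathrm{rank}(e)$ be the length of the longest cascade ending at $e$, and put
$$S_j=V\setminus\mathrm{De}\big(\{\text{common children of pairs of rank at least }j\}\big),\qquad j\ge1. \tag{1}$$

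**Theorem 3.1 (Min–max).** *For every DAG $G$, the number $\sigma=\sigma(G)$ equals the length of the longest cascade. The nested ancestral sets $S_1\subseteq\dots\subseteq S_\sigma$ attain it, and can be computed from $G$ in polynomial time.*

*Proof.* We have $L(e)\subseteq\mathrm{An}(e)$, so acyclicity excludes $e\prec e$. Suppose $e\prec f\prec f'$, and let $c$ be a common child of $f$ in $L(f')$. Then
$$L(f)\subseteq\mathrm{An}(f)\subseteq\mathrm{An}(c)\subseteq L(f'),$$
so $e\prec f'$. Thus $\prec$ is a strict partial order, and cascades are its chains.

If $e\prec f$, no set $Z$ separates both pairs. By Lemma 3.2, $\mathrm{An}(Z)$ would have to contain and avoid the same node. So each pair of a cascade needs its own set.

For the upper bound we group pairs by rank, as in the theorem of Mirsky (1971). Let $e$ have rank $j$. The set $S_j$ is ancestral and contains no common child of $e$. If $L(e)\not\subseteq S_j$, then $L(e)$, being ancestral, contains a common child of a pair $f$ of rank at least $j$. This gives $f\prec e$ and $\mathrm{rank}(e)>j$, a contradiction. Hence $S_j$ separates $e$ by Lemma 3.2.

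The order and the ranks are obtained from reachability and longest-path computations. □

### 3.2 Network validation

Without faithfulness, one independence per missing edge need not imply the Markov property. For Gaussian distributions, the optimal batches do imply it.

**Definition 3.2 (Defining family).** A family $\mathcal Z$ of sets *defines* $G$ if the following holds for every nondegenerate Gaussian distribution $P$. If $X_a\perp X_b\mid X_{Z\setminus\{a,b\}}$ under $P$ whenever $Z\in\mathcal Z$ separates $\{a,b\}$ in $G$, then $P$ is Markov to $G$.

**Theorem 3.2 (Optimal validation).** *For every DAG $G$, the smallest defining family has $\sigma(G)$ members, and $S_1,\dots,S_\sigma$ is such a family.*

The proof is in Appendix B.

### 3.3 Conditioning-set discovery

So far the DAG was known. For an unknown DAG, a small value of $\sigma$ does not guarantee cheap learning. On the other hand, some classes with no bound on the degree need only two fixed sets.

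**Proposition 3.1.**

1. *For $n=3k+1$, there are $k$ DAGs with in-degree at most 3 and $\sigma\le2$ such that any learner using $T$ batches finds the skeleton of a uniformly chosen one with probability at most $(T+1)/k$.*
2. *If the skeleton is promised to have no cycle of length 3 or 4, the CPDAG can be computed in polynomial time from the batches at $\emptyset$ and $V$.*

Our learner for random DAGs combines two procedures. The first grows an ancestral set from the top, as in Shiragur et al. (2024). It locates sources through minimal dependence neighborhoods, in the spirit of Textor et al. (2015), and treats all current sources in the same batches.

**Algorithm 1: Top-down discovery**

```
Require: ancestral set U, integer d
S ← ∅
while S ≠ U do
    run the batch at S
    for v in U∖S: D(v) ← {v} ∪ {a in U : S does not separate {a,v}}
    form one group for each inclusion-minimal value of D, consisting
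        of the nodes with that value; number its nodes 1, 2, ...
    for each nonempty set I of at most d of the numbers in use do
        run the batch at S ∪ {nodes of any group with number in I}
    add all groups to S
return the separating sets observed for pairs in U
```

The *cone* of a node $r$ is the smallest set $K\ni r$ that contains every node having at least one parent in $K$ and all its parents in $K\cup\mathrm{Pa}(r)$.

**Proposition 3.2.** *Suppose that in $G[U]$ every directed path has at most $h$ nodes, every cone has at most $w$ nodes, and every node of a cone has at most $d$ parents in it. Then Algorithm 1 separates every non-adjacent pair of $U$, using at most $h\sum_{i\le d}\binom wi$ batches.*

Both propositions are proved in Appendix B.

The second procedure removes sinks from the bottom. Earlier removal algorithms run new tests after each removal (Mokhtarian et al., 2021). Algorithm 2 instead decodes many successive removals from one moral graph, setting aside the edges that removed nodes already explain. It is not correct on every DAG. We prove it correct on random ones.

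**Algorithm 2: Peel$(U,N)$**

```
Require: ancestral set U, target size N
M ← moral graph of G[U], read from the batch at U
mark all pairs as unexplained
while |U| > N do
    for v in U: F(v) ← {u in U : uv is an unexplained edge of M}
    choose v such that F(v) is a clique of M (abort if there is none)
    record Pa(v) ← {x in U∖{v} : x is equal or M-adjacent
                                 to every node of F(v)}
    mark all pairs inside Pa(v) as explained;  U ← U∖{v}
```

## 4 Results on random networks

Let $\mathcal D(n,p)$ be the random DAG of Barak & Erdős (1984). Its nodes occupy positions $[n]=\{1,\dots,n\}$, and each arc $i\to j$ with $i<j$ is present independently with probability $p$. We name nodes by their positions, which the learner does not know. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$.

**Theorem 4.1 (Learning a random DAG).** *Fix $\delta,\varepsilon\in(0,1)$. Let $1/n\le p\le n^{-\delta}$ and $G\sim\mathcal D(n,p)$, and put*
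$$\Lambda=\frac{np^2}{\ln(1/p)} .$$

1. *There is a deterministic polynomial-time learner which, given $p$, whp outputs the CPDAG of $G$ after at most $(2+\varepsilon)\Lambda+O(\log^3n)$ batches.*
2. *If $\Lambda\to\infty$, every learner using at most $(1-\varepsilon)\Lambda$ batches outputs the correct skeleton with probability $o(1)$. This holds even if it is randomized, computationally unbounded, and told the positions.*

Fix $\eta\in(0,1/10]$, small in terms of $\varepsilon$, and set
$$g=\Big\lceil\frac{40\ln n}{p}\Big\rceil,\qquad m=300g,\qquad q=\lceil p^{-2}\rceil,\qquad R=\Big\lfloor\frac{(1-2\eta)\ln(1/p)}{2p^2}\Big\rfloor .$$
Then $g=o(q)$ and $q=o(R)$. Let $M_t$ be the moral graph of the DAG induced on $[t]$. Call a pair of positions $(c,t)$ *admissible* if
$$q<c\le t\le c+R\qquad\text{or}\qquad m-2g\le c\le t\le3q .$$

**Lemma 4.1.** *The following hold whp.*

- **(G1)** *If $j-i\ge g$, then $i$ is an ancestor of $j$.*
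- **(G2)** *Every node has at least two children in every interval of $g$ later positions.*
- **(G3)** *Let $(c,t)$ be admissible, $v\in\mathrm{Fa}(c)$ and $x\in[t]\setminus\mathrm{Fa}(c)$. Then some $u\in\mathrm{Pa}(c)\setminus\{v\}$ is non-adjacent to $x$ in $M_t$ and has no common child with $v$ in $[t]\setminus\{c\}$.*
- **(G4)** *Among the first $m+g$ positions, directed paths and cones have $O(\log n)$ nodes, and every node of a cone has at most two parents in it.*

The proof is in Appendix A. By (G1), every ancestral set $U$ with last node $t$ satisfies
$$[t-g]\subseteq U\subseteq[t]. \tag{2}$$

*Proof of Theorem 4.1(1).* Start with $U=V$ and run three stages.

1. While $|U|>2q$, call Peel with $N=\max(2q,\ |U|-R+3g)$.
2. If $|U|>m$, call Peel with $N=m$.
3. Run Algorithm 1 on $U$ with $d=2$.

Assume (G1)–(G4). We show by induction that Peel always removes a sink of the current graph and records its true parents. In particular, the current set stays ancestral.

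Consider a call that starts with a set $U_0$ whose last node is $t$, so that $M\subseteq M_t$. Let $U$ be the current set and $t'$ its last node. For every $c\in(t'-2g,t']$, the pair $(c,t)$ is admissible:

- In stage 1, $c>2q-2g\ge q$. Also $t\le|U_0|+g$ by (2), and $t'\ge|U_0|-R+3g$, so $t-c\le R$.
- In stage 2, $c>m-2g$ and $t\le2q+g\le3q$.

Suppose such a $c$ belongs to $U$. Then the node $u$ supplied by (G3) lies in $F(v)$. Indeed, $u$ and $v$ both lie in $\mathrm{Fa}(c)\subseteq U$, and no node removed in this call is their common child.

*Sinks are accepted and decoded correctly.* Let $v$ be a sink of $G[U]$. An $M$-neighbor of $v$ in $U$ is a parent of $v$ or shares with $v$ a child removed in this call. Hence $F(v)\subseteq\mathrm{Pa}(v)$, so $F(v)$ is a clique and every parent is recorded. By (G1), $v>t'-g$. For $x\in U\setminus\mathrm{Fa}(v)$, apply (G3) with $c=v$. It gives a node of $F(v)$ that is distinct from $x$ and not adjacent to it, so $x$ is not recorded.

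*Other nodes are rejected.* Let $v$ have a child in $U$. Then $v$ lies in the families of two nodes $c<c'$ of $U\cap(t'-2g,t']$. If $v>t'-2g$, take $v$ and that child. Otherwise take two children in $(t'-2g,t'-g]$, using (G2) and (2).

Since $c'\notin\mathrm{Fa}(c)$, property (G3) gives $u\in F(v)\cap\mathrm{Pa}(c)$ that is not adjacent to $c'$ in $M_t$. Thus $u\notin\mathrm{Fa}(c')$. Applying (G3) to $c'$ with $x=u$ gives a second node of $F(v)$ that is not adjacent to $u$. So $F(v)$ is not a clique. This completes the induction.

After stage 2, we have $U\subseteq[m+g]$ by (2). By (G4), Proposition 3.2 and (F3), stage 3 finds the skeleton and unshielded colliders of $G[U]$ with $O(\log^3n)$ batches. The parents of all other nodes are known, so the CPDAG of $G$ follows. The number of batches in stages 1 and 2 is at most
$$\frac{n}{R-3g}+2=\Big(\frac{2}{1-2\eta}+o(1)\Big)\Lambda+2 .$$
Every step takes polynomial time. □

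*Proof of Theorem 4.1(2).* We show that, for most missing arcs, a batch can detect their addition only if their head lies in one short window. Take $\eta\le\varepsilon/2$ and put $\ell=\lceil(1+\eta)\ln(1/p)/p^2\rceil$.

Call a pair $a<b$ *hidden* if it is non-adjacent, $b-a\ge g$, $b\le n-\ell$, and $a$ has a common child in $[b+\ell]$ with every node of $\mathrm{Fa}(b)$.

*Almost all pairs are hidden.* Since $\Lambda\to\infty$, all but $o(n^2)$ pairs satisfy $b-a\ge2\ln n/p^2$ and $b\le n-\ell$. Such a pair fails to be hidden with probability at most
$$p+(1-p^2)^\ell+\sum_{u<b,\;u\ne a}p\,(1-p^2)^{\,b+\ell-\max(a,u)-1}\ \le\ p+p^{1+\eta}+p^{\eta}+p/n .$$
The last two terms bound the parts of the sum with $u>a$ and $u<a$. Call $G$ *good* if (G1) and (G2) hold and at most $\eta^2n^2/10$ pairs are not hidden. By Markov's inequality, $G$ is good whp.

*One batch sees one window.* Let $G$ be good, let $a<b$ be hidden, and let $G'$ be $G$ with the arc $a\to b$ added. By (G1), $G$ and $G'$ have the same ancestor relation. For a set $Z$, let $t=\max Z$, with $t=0$ if $Z$ is empty. Say that $Z$ *covers* $b$ if
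$$b-2g\le t<b+\ell+g .$$
We claim that otherwise $G$ and $G'$ have the same batch at $Z$. Fix a pair $x<y$ and put $A=\mathrm{An}(Z\cup\{x,y\})$.

If $t\ge b+\ell+g$, then $A\supseteq[b+\ell]$. Every moral edge created by the new arc is already present in the moral graph of $G[A]$. The answers agree by (F1).

Now let $t<b-2g$. If $y<b$, then $b\notin A$ and the answers agree. If $y\ge b$, then $G$ has a collider-free path between $x$ and $y$ whose interior lies after $t$:

- If $x\le t$, go to a child of $x$ in $(t,t+g]$, and from there to $y$ by (G1).
- If $t<x\le y-g$, take a directed path from $x$ to $y$.
- If $x>y-g$, use the common ancestor $t+1$.

This path is active in both graphs, which proves the claim.

*Counting.* By averaging, it suffices to treat a deterministic learner. Each batch covers at most $\ell+3g$ positions. For large $n$, a run therefore leaves at least $\eta n$ positions uncovered. If $G$ is good, at least $H=\eta^2n^2/4$ hidden pairs $a<b$ have $b$ uncovered. Adding any one of these arcs leaves the whole transcript unchanged, by induction over the batches. Each resulting graph has probability $\Pr(G)\,p/(1-p)$. Hence
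$$\Pr(\text{transcript of }G)\ge Hp\,\Pr(G).$$
The skeleton and the positions determine $G$, so the learner is correct on at most one graph per transcript. Summing over transcripts, the probability that $G$ is good and the learner is correct is at most $1/(Hp)=o(1)$. □

A learner that observes a separating set for each missing edge uses at least $\sigma(G)$ batches. Theorem 3.1 lets us price this requirement.

**Corollary 4.1.** *In the setting of Theorem 4.1, if $np/\ln n\to\infty$, then whp $\sigma(G)=\Omega(np/\ln n)$. If $np/\ln^4n\to\infty$, then whp a polynomial-time learner finds the CPDAG with $o(\sigma(G))$ batches, and separates all non-adjacent pairs with $(1+o(1))\sigma(G)$ batches in total.*

*Proof.* Take $\lfloor n/(2g)\rfloor$ intervals of $g$ positions, with gaps of $g$ positions between them. With probability $1-o(1)$, the last node of an interval has at least two parents in it. Its first two such parents are adjacent with probability $p$. By Markov's inequality, whp half of the intervals contain a non-adjacent pair together with a common child. By (G1), that child is a link of the pair in every later interval. These pairs form a cascade, which gives the first claim.

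For the second, Theorem 4.1(1) uses $O(np^2/\ln n+\ln^3n)=o(np/\ln n)$ batches. Then choose any DAG in the learned class and run the batches (1). Equivalent DAGs have the same separations, and hence the same $\sigma$. □

## 5 Discussion

The benefit of sharing conditioning sets has an exact limit. For a known DAG it is set by the longest cascade, which can be short whatever the degrees or treewidth. For a random DAG with $p=n^{-\alpha}$, learning takes $O(\log^3 n)$ sets when $1/2\le\alpha\le1$, and $\Theta(n^{1-2\alpha}/\log n)$ sets when $0<\alpha<1/2$. For $0<\alpha<1$, separating every missing edge takes $\Omega(n^{1-\alpha}/\log n)$ sets. An optimal learner must therefore infer some missing edges from tests on other pairs.

The learning results assume exact tests and no latent variables. The conditioning sets are large, and we prove no finite-sample guarantee and report no experiments. A batch is one matrix computation for Gaussian data, but for other test families the pairs that meet $Z$ may require extra work. We leave open the factor 2 in Theorem 4.1, and whether its $O(\log^3n)$ term can be made constant.

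## A Typical properties of the random DAG

We prove Lemma 4.1. Throughout, $n$ is large.

**(G1).** Fix $i,j$ with $j-i\ge g$. Expose the parent sets of $i+1,i+2,\dots$, continuing the process past $n$ if necessary. While $i$ has $k$ descendants, the next node becomes one with probability $s_k=1-(1-p)^k\ge\min(kp,1)/2$. The waiting times $T_k$ are independent and geometric, and
$$\mathbb E\,e^{pT_k/4}\le\Big(1-\frac{p}{4s_k}\Big)^{-1}\le e^{\max(1/k,\,p)} .$$
Let $\kappa=\lceil4\ln n/p\rceil$, so $\kappa\le g\le n$. Then
$$\Pr\Big(\sum_{k<\kappa}T_k\ge g\Big)\le e^{1+5\ln n-pg/4}\le e\,n^{-5}.$$
Otherwise $\kappa$ descendants of $i$ precede $j$, and $j$ has no parent among them with probability at most $n^{-4}$. Take a union bound over $i,j$.

**(G2).** The expected number of children is $pg\ge40\ln n$. By the Chernoff bound, each node and interval fail with probability at most $n^{-5}$.

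**(G3).** A binomial variable of mean at most $\mu$ exceeds $(1+\eta)\mu+z$ with probability at most $(1+\eta)^{-z}$. So there is a constant $C$ such that, whp,
$$\text{every node has at most }(1+\eta)p|J|+C\ln n\text{ children in every interval }J. \tag{3}$$

Fix $c,t,v,x$. Condition on the arcs leaving $v$ and $x$. Suppose that they satisfy (3), and that $v\in\mathrm{Fa}(c)$ and $x\notin\mathrm{Fa}(c)$. Let $I=[c-q,c)$ in the first admissible case, and $I=[1,c)$ in the second. Let $B$ consist of $x$ and of all children of $v$ or $x$ in $[\min I,t]\setminus\{c\}$.

By (3), at least $|I|/2$ nodes $u\in I$ differ from $v$ and $x$ and are not children of $x$. Such a node has the required properties if $u\to c$ and $u$ has no arc into $B$. These events depend on the arcs leaving different nodes, so they are independent. Each has probability at least $p(1-p)^{|B|}$.

In the first case, (3) gives
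$$p|B|\le2(1+\eta)p^2(R+q)+o(1)\le(1-\eta)\ln(1/p)+O(1).$$
The expected number of successful nodes is then $\Omega(qp\cdot p^{1-\eta})=\Omega(p^{-\eta})$, which exceeds $5\ln n$.

In the second case, $p|B|\le6(1+\eta)+o(1)$, so $(1-p)^{|B|}\ge e^{-7}$. The expected number is at least $(298g-1)\,p\,e^{-7}/2\ge5\ln n$.

In both cases, all the events fail with probability at most $n^{-5}$. There are at most $n^4$ choices of $c,t,v,x$.

**(G4).** Put $m'=m+g$, so $m'p=O(\log n)$. The expected number of directed paths with $h$ nodes in the first $m'$ positions is at most $\binom{m'}hp^{h-1}\le n(em'p/h)^h$. This is $o(1)$ for a suitable $h=O(\log n)$. By the Chernoff bound, whp all these nodes have at most $\Delta=O(\log n)$ parents.

Let $k_0=\lceil18\ln n\rceil$ and $w=2^{17}k_0$. Fix $r\le m'$, condition on a parent set of size at most $\Delta$, and expose the later parent sets in order. While the cone of $r$ has $k\le w$ nodes, node $j$ joins it with probability at most $k\pi_j$, where
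$$\pi_j=p(1-p)^{\max(0,\;j-1-w-\Delta)},\qquad \sum_j\pi_j\le1+p(w+\Delta)\le2 .$$

Split the positions into at most 17 intervals, each of total $\pi$-weight at most $1/4$. Suppose the cone enters an interval with at most $k$ nodes, where $k_0\le k\le w/2$. Until its size exceeds $2k$, its growth in this interval is dominated by a sum of independent indicators with mean at most $k/2$. So it exceeds $2k$ with probability at most $e^{-k/6}\le n^{-3}$. Apply this with $k=k_0,2k_0,\dots,2^{16}k_0$, and take a union bound over $r$. Whp all these cones have at most $w$ nodes.

While a cone has at most $w$ nodes, node $j$ joins with three or more parents in it with probability at most $w^3p^2\pi_j$. The sum over $r$ and $j$ is at most $2m'w^3p^2=O(p\log^4n)=o(1)$. □

## B Supporting proofs

*Proof of Theorem 3.2.* A family of fewer than $\sigma$ sets fails to separate some non-adjacent pair $\{a,b\}$. Let $X_a$ and $X_b$ be correlated Gaussians, and let all other variables be independent of them and of one another. This distribution satisfies every required independence and is not Markov to $G$.

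Conversely, let $P$ satisfy the independences required by $S_1,\dots,S_\sigma$. We may assume it is centered. Put $S_0=\emptyset$, and note that (1) gives $S_{\sigma+1}=V$. We show by induction on $j$ that the marginal on $S_j$ is Markov to $G[S_j]$.

For the step from $j$ to $j+1$, write $S=S_j$ and $W=S_{j+1}\setminus S$. Consider a non-adjacent pair $e\subseteq S\cup W$ that meets $W$. Call it *low* if its rank is at most $j$, and *high* otherwise.

- If $e$ is low, then $j\ge1$ and $L(e)\subseteq S$. Also $S$ contains no common child of $e$, because $e\not\subseteq S$. So $S_j$ separates $e$.
- If $e$ is high, then $j+1\le\sigma$, and $S_{j+1}$ contains no common child of $e$. So $S_{j+1}$ separates $e$.

In particular, such a pair is low whenever it has a common child in $W$.

Write $X_W=BX_S+\xi$, where $\xi\sim N(0,C)$ is independent of $X_S$, and let $K=C^{-1}$. The precision matrix of $X_{S\cup W}$ has $K$ as its $W\times W$ block and $-KB$ as its $W\times S$ block. So a low pair gives a zero entry of $C$ or $B$, and a high pair gives a zero entry of $K$ or $KB$.

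We compare this conditional law with structural equations
$$X_W=AX_W+\Gamma X_S+\zeta,$$
where $A$ and $\Gamma$ are supported on arcs of $G$ and $\zeta$ has independent Gaussian coordinates. Choose row $v$ of $A$ and the variance of $\zeta_v$ by regressing $\xi_v$ on $\xi_{\mathrm{Pa}(v)\cap W}$. Let $B',C',K'$ describe the resulting conditional law. Since $B'=AB'+\Gamma$, we can choose $\Gamma$ in topological order so that $B'_{vs}=B_{vs}$ for every arc $s\to v$ from $S$ to $W$. Combined with the marginal on $S$, these equations give a distribution Markov to $G[S\cup W]$. It therefore has the same zeros at low and high pairs.

By induction in topological order, $C$ and $C'$ agree on $\mathrm{Fa}(v)\cap W$ for each $v\in W$. Indeed, two parents of $v$ in $W$ are either adjacent, and so lie in an earlier family, or form a low pair. The covariance matrices of the parents thus agree, and the regression reproduces that of the family.

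At every entry, either $C-C'$ or $K-K'$ now vanishes. As in the uniqueness of covariance selection (Dempster, 1972),
$$0=\operatorname{tr}\big((C-C')(K'-K)\big)=\big\|K^{1/2}(C-C')K'^{\,1/2}\big\|_F^2 ,$$
so $C=C'$. Finally, let $\beta$ be a column of $B-B'$. For each $v\in W$, either $\beta_v=0$ (an arc or a low pair) or $(K\beta)_v=0$ (a high pair). Hence $\beta^{\top}K\beta=0$ and $\beta=0$. The two conditional laws coincide, which completes the induction. □

*Proof of Proposition 3.1(1).* Take a node $c$ and $k$ triples $\{r_j,a_j,b_j\}$. In $G_i$, triple $i$ has the arcs $r_i\to a_i$ and $r_i\to b_i$, and its three nodes are parents of $c$. Every other triple is a complete DAG whose nodes are children of $c$. The sets $\{r_i\}$ and $V$ separate all non-adjacent pairs.

Adding $a_i\to b_i$ gives a DAG without unshielded colliders, whose skeleton does not depend on $i$. Call its batches the *null* answers. By (F1), this addition can affect a test only if the tested pair and the conditioning set all lie in triple $i$. Within that triple, it changes only the independence of $a_i$ and $b_i$ given $r_i$. So each batch differs from the null answer for at most one $i$.

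Run a deterministic learner on the null answers. For all but at most $T$ indices, its run on $G_i$ is the same, and its output is correct for at most one of them. Randomized learners follow by averaging. □

*Proof of Proposition 3.1(2).* The batch at $V$ gives the moral graph $M$. Choose a node $v$ whose $M$-neighbors form a clique and are all marginally dependent on $v$. Every sink qualifies.

Suppose $v$ has a child $c$. Any other skeleton neighbor of $v$ would be adjacent to $c$ or share a child with $c$. This would create a cycle of length 3 or 4, so $c$ is the only skeleton neighbor of $v$. Any other parent of $c$ would be an $M$-neighbor of $v$ that is marginally independent of $v$. Hence $v$ is the only parent of $c$, and reversing $v\to c$ preserves the equivalence class by (F3).

We may therefore take $v$ to be a sink, whose parents are its $M$-neighbors. Two of these parents are non-adjacent and have no other common child. So deleting $v$ and all edges among its neighbors gives the moral graph of $G-v$. Marginal independences are unchanged, and we repeat. □

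*Proof of Proposition 3.2.* Work in $G[U]$. Assume that $S$ is ancestral, and put $A(v)=\mathrm{An}(v)\setminus S$ for $v\notin S$. By Lemma 3.1(2),
$$D(v)=\bigcup_{x\in A(v)}\big(\mathrm{De}(x)\cup\mathrm{Pa}(x)\big).$$
Thus $D(x)\subseteq D(v)$ for $x\in A(v)$. The sources of $G[U\setminus S]$ that lie in $D(v)$ are exactly those in $A(v)$. It follows that the inclusion-minimal values of $D$ are the sets $D(r)$ of these sources, and that they are distinct.

Let $K$ be the group of the source $r$, and let $v\in K$. Then $r$ is the only source in $A(v)$. Every $x\in A(v)$ therefore satisfies $D(r)\subseteq D(x)\subseteq D(v)$, so $A(v)\subseteq K$. The parents of $v$ in $S$ lie in $D(r)\cap S=\mathrm{Pa}(r)$. Hence $K$ is contained in the cone of $r$, and no node of one group descends from a node of another. The enlarged set $S'$ is ancestral and includes all current sources, so there are at most $h$ iterations. Each uses at most $\sum_{i\le d}\binom wi$ batches.

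Let $\{a,b\}\subseteq S'$ be non-adjacent and not contained in $S$. Name its nodes so that $b\notin S$ and $a\notin\mathrm{De}(b)$. Let $I$ be the set of numbers of the parents of $b$ in its group, so $|I|\le d$. The corresponding conditioning set, which is $S$ if $I$ is empty, contains $\mathrm{Pa}(b)$ and no descendant of $b$. By (F2), it separates $\{a,b\}$. □
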